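# Monotone Limits of Linear Programs without Duality Theorems

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and statement of the problem

This note gives a direct proof of M. Yamasaki's theorem [7, Theorem 7] that the values of a monotone sequence of regular linear programs converge to the value of a regular limit program whose dual is strictly feasible. The proof consists in taking a common point of one decreasing sequence of compact sets.

Let $(X,Y)$ and $(Z,W)$ be two pairs of real linear spaces in duality, with both pairings written $\langle\ ,\ \rangle$. The words *closed*, *compact* and *continuous*, and all limits, refer to the weak topologies. The symbol $E^\circ$ denotes the interior of $E$ in the Mackey topology. For a convex cone $P\subset X$ put
$$P^+=\{y\in Y;\ \langle x,y\rangle\ge0\ \text{ for all }x\in P\},$$
and likewise in the other three spaces.

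A *program* $(A,P,Q,y_0,z_0)$ consists of a linear map $A:X\to Z$, convex cones $P\subset X$ and $Q\subset Z$, and points $y_0\in Y$ and $z_0\in Z$. Its feasible set and its value are
$$S=\{x\in P;\ Ax-z_0\in Q\},\qquad M=\inf\{\langle x,y_0\rangle;\ x\in S\},$$
where $\inf\emptyset=\infty$. It is *regular* when $A$ is continuous and both cones are closed. The adjoint of a continuous $A$ is written $A^*$.

Consider programs $(A_n,P_n,Q_n,y_n,z_n)$, $n\ge1$, with feasible sets $S_n$ and values $M_n$, such that
$$A_nx\to Ax\quad(x\in X),\qquad y_n\to y_0,\qquad z_n\to z_0 .$$
We ask whether $M_n\to M$ when the constraints are eased or tightened in one of the following senses.

**(E)** For every $n$ we have $P_n=P$, $Q_n=Q$, $y_n=y_0$, and
$$(A_{n+1}-A_n)(P)\subset Q,\qquad z_n-z_{n+1}\in Q .$$

**(T)** For every $n$ the $n$-th program is regular, and

- (T.1) $P_{n+1}\subset P_n$, $\ Q_{n+1}\subset Q_n$, $\ P=\bigcap_jP_j$, $\ Q=\bigcap_jQ_j$;
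- (T.2) $(A_n-A_{n+1})(P_{n+1})\subset Q_n$, $\ z_{n+1}-z_n\in Q_n$;
- (T.3) $y_{n+1}-y_n\in P_{n+1}^+$.

Condition (E) is condition (II) of [7]. Conditions (IV), (V) and (VI) of [7], with the regularity assumed throughout § 4 there, are special cases of (T). In (IV) only the cones vary, in (V) only $A_n$ and $z_n$ vary, and in (VI) only $y_n$ varies.

No result of [7] is labelled as its main theorem. We give that name to the following one, whose proof draws on most of that paper.

**Main Theorem** ([7, Theorem 7]). *Let all the programs, including $(A,P,Q,y_0,z_0)$, be regular, and let* (V) *or* (VI) *hold. If $y_0-A^*w\in(P^+)^\circ$ for some $w\in Q^+$, then $M_n\to M$.*

We prove it in § 4 under the wider condition (T), so that the same argument also gives Theorems 6 and 8 of [7]. The companion result for (E), Theorem 2 of [7], is proved with the same tool in § 3. These two sections are independent.

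Yamasaki's proof passes to the dual of every program. It shows by separation in the Mackey topology that the union of the dual feasible sets is dense in the dual feasible set of the limit, and deduces that the dual values converge. It then returns to $M$ through the strong duality theorem of K. S. Kretschmer [5], which is quoted without proof. None of these steps occurs below. The closest later result known to us is due to N. Dinh, M. A. Goberna, M. A. López and M. Volle [3, Corollary 3.3]. It treats truncations of a feasible convex program with countably many constraints, under local compactness and recession conditions, and it too is derived from a strong duality theorem.

Our ingredients are classical. Proposition 2 is a known form of the Alaoglu–Bourbaki theorem (cf. K. Fan [4]). Adjoining a homogeneous coordinate and then excluding directions of recession is a standard device; see R. T. Rockafellar [6, § 8]. Related recession arguments appear in J. Dieudonné [2] and, for nested sets in $\mathbb R^n$, in D. P. Bertsekas and P. Tseng [1]. Our contribution is the observation that this device replaces the whole duality argument of [7].

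## § 2. Preliminaries

We need only the following elementary form of separation.

**Proposition 1.** *Let $K\subset X$ be closed and convex, with $0\in K$, and let $x\notin K$. Then some $y\in Y$ satisfies $\langle v,y\rangle\le1<\langle x,y\rangle$ for all $v\in K$.*

*Proof.* A weak neighbourhood of $x$ misses $K$. The finitely many functionals defining it map $X$ into a Euclidean space and send $x$ outside the closure of the image of $K$. Separate strictly in that space and rescale. ∎

By definition, the Mackey topology of $Y$ has as basic neighbourhoods of $0$ the sets $\{y;\ \langle v,y\rangle\le1\text{ for all }v\in K\}$, where $K\subset X$ is nonempty, closed, compact, convex and symmetric.

**Proposition 2.** *If $P$ is a closed convex cone and $e\in(P^+)^\circ$, then $B=\{x\in P;\ \langle x,e\rangle\le1\}$ is compact.*

*Proof.* Choose such a $K$ with the property that $e-y\in P^+$ whenever $\langle v,y\rangle\le1$ for all $v\in K$. If $x\in P\setminus K$, the element $y$ given by Proposition 1 satisfies $\langle x,e\rangle\ge\langle x,y\rangle>1$. Hence $B$ is a closed subset of $K$. ∎

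## § 3. The case of decreasing values

**Theorem 1** ([7, Theorem 2]). *Let* (E) *hold, let $Q$ be closed, and let $A\bar x-z_0\in Q^\circ$ for some $\bar x\in P$. Then $M_n$ decreases to $M$.*

*Proof.* For $x\in P$ write $u_n=A_nx-z_n$ and $u=Ax-z_0$. By (E) we have $u_{n+1}-u_n\in Q$, and so $u-u_n\in Q$ because $Q$ is closed. Thus $S_n\subset S_{n+1}\subset S$ and $M_n\ge M_{n+1}\ge M$.

Let $r>M$ be real. Take a point of $S$ at which the objective is less than $r$, and move it slightly towards $\bar x$. This gives $x\in P$ with $\langle x,y_0\rangle<r$ and $u\in Q^\circ$. It suffices to show that some $u_n$ lies in $Q$, since then $M_n<r$.

Suppose that none does. The closed sets
$$L_n=\{w\in Q^+;\ \langle u,w\rangle=1,\ \langle u_n,w\rangle\le0\}$$
decrease. They are compact by Proposition 2 applied to $Q^+$, since $u\in Q^\circ\subset(Q^{++})^\circ$.

They are also nonempty. Indeed, as $Q$ is a closed cone, Proposition 1 gives, after a change of sign, $w\in Q^+$ with $\langle u_n,w\rangle<0$. Since $u+\varepsilon u_n\in Q$ for small $\varepsilon>0$, we get $\langle u,w\rangle>0$, so a multiple of $w$ lies in $L_n$.

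A point $w$ common to all $L_n$ now gives $1=\langle u,w\rangle=\lim\langle u_n,w\rangle\le0$, which is impossible. ∎

The move towards $\bar x$ is taken from [7], and the rest is the argument of Dini's theorem. The original proof of this result was already short, and the substantial saving is in the next section.

## § 4. The case of increasing values

Assume (T). For a real number $r$, define the closed cones
$$C_n=\{(x,t)\in P_n\times[0,\infty);\ \ A_nx-tz_n\in Q_n,\ \ \langle x,y_n\rangle\le tr\},$$
and define $C$ in the same way from $(A,P,Q,y_0,z_0)$. Thus $(x,1)\in C_n$ means that $x$ is feasible for the $n$-th program with objective value at most $r$. We first record what (T) says about these cones.

**Lemma.** *For every $r$ we have $C_{n+1}\subset C_n$ and $\bigcap_nC_n=C$. Consequently $M_n\le M_{n+1}\le M$.*

*Proof.* Let $t\ge0$, and write $u_n=A_nx-tz_n$ and $u=Ax-tz_0$. For $x\in P_{n+1}$, conditions (T.2) and (T.3) give
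$$u_n-u_{n+1}\in Q_n,\qquad\langle x,y_n\rangle\le\langle x,y_{n+1}\rangle,$$
whence $C_{n+1}\subset C_n$. For $x\in P$, summing these relations from $n$ onwards gives $u_n-u\in Q_n$ and $\langle x,y_n\rangle\le\langle x,y_0\rangle$, whence $C\subset C_n$.

Conversely, let $(x,t)$ lie in every $C_j$. Then $x\in P$, $\langle x,y_0\rangle\le tr$, and $u=\lim u_j$ lies in each of the closed cones $Q_n$. Hence $(x,t)\in C$. The inequalities between the values follow from the inclusions with $t=1$ and $r$ arbitrary. ∎

**Theorem 2.** *Let* (T) *hold. Suppose that there are an index $k$ and elements $e\in(P_k^+)^\circ$ and $w\in Q^+$ such that*
$$\langle x,e\rangle\le\langle x,y_0\rangle-\langle Ax,w\rangle\qquad\text{for all }x\in P.\tag{$*$}$$
*Then $M_n$ increases to $M$. The case $M=\infty$ is included.*

*Proof.* By the Lemma, it suffices to show that $M\le r$ for every real $r>\lim M_n$. For $n\ge k$ put
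$$K_n=\{(x,t)\in C_n;\ \langle x,e\rangle+t=1\}.$$
These sets are closed and decrease. They are compact by Proposition 2, being contained in $\{x\in P_k;\ \langle x,e\rangle\le1\}\times[0,1]$. They are nonempty, because $M_n<r$ gives a point $(x,1)\in C_n$, which we may divide by $\langle x,e\rangle+1\ge1$.

Hence they have a common point $(x,t)$, and it lies in $C$. If $t=0$, then $Ax\in Q$ and $\langle x,y_0\rangle\le0$, so that
$$1=\langle x,e\rangle\le\langle x,y_0\rangle-\langle Ax,w\rangle\le0 .$$
Therefore $t>0$. Then $x/t\in S$ and $M\le\langle x/t,y_0\rangle\le r$. ∎

**Corollary** ([7, Theorems 7, 8 and 6]). *Let the $n$-th program be regular for every $n$. Then $M_n\to M$ in each of the following cases.*

1. *Condition* (V) *or* (VI) *holds, the limit program is regular, and $y_0-A^*w\in(P^+)^\circ$ for some $w\in Q^+$.*
2. *Condition* (IV) *holds, and $y_0-A^*w\in\bigcup_n(P_n^+)^\circ$ for some $w\in\bigcup_nQ_n^+$.*
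3. *Condition* (V) *holds, and $y_0\in(P^+)^\circ$.*

*Proof.* In cases 1 and 2 take $e=y_0-A^*w$, noting that $Q_n^+\subset Q^+$. In case 3 take $e=y_0$ and $w=0$. In each case $(*)$ holds with equality. ∎

Case 1 is the Main Theorem. Case 3 is stated in [7] with the further hypothesis that bounded subsets of $P$ are relatively compact, which is not needed.

**Remark.** A compactness argument on the level sets $\{x\in S_n;\ \langle x,y_n\rangle\le r\}$ themselves would first have to carry the hypothesis $(*)$ back from the limit program to the $n$-th one. The density argument in [7] performs a transfer of this kind. The coordinate $t$ makes it unnecessary: the sets $K_n$ are compact whether or not $(*)$ holds, and $(*)$ is used once, at a single point, after the limit has been taken.

## § 5. Counterexamples

Two examples show the role of the hypotheses of Theorem 2.

**Example 1.** The alternative $t=0$ is a real obstruction. Take a regular program with $M$ finite, and let $e\in(P^+)^\circ$. Suppose that some $d\in P$ satisfies
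$$Ad\in Q,\qquad\langle d,y_0\rangle\le0,\qquad\langle d,e\rangle=1.$$
For instance, let all four spaces be $\mathbb R$, with $P=Q=[0,\infty)$, $A=0$, $y_0=z_0=0$ and $e=d=1$.

Put $y_n=y_0-e/n$ and keep the other data fixed, so that (T) holds. For $x\in S$ and $s\ge0$ we have $x+sd\in S_n$ and $\langle x+sd,y_n\rangle\le\langle x,y_n\rangle-s/n$. Thus $M_n=-\infty$ for all $n$, and $(*)$ cannot be omitted.

**Example 2.** The set $(P_k^+)^\circ$ cannot be replaced by $(P^+)^\circ$. Let $X=Y=\ell^2$, $Z=W=\mathbb R$, $Q=[0,\infty)$, $y_0=0$, $z_0=1$ and $Ax=\sum_jx_j/j$. Let only the first cone vary:
$$P_n=\{x\in\ell^2;\ x_j\ge0\text{ for all }j,\ \ x_j=0\text{ for }j<n\}.$$
Then (T) holds with $P=\{0\}$, and $(*)$ holds with $w=0$ and $e=0\in(P^+)^\circ=Y$. However, $M_n=0$ for all $n$, while $M=\infty$.
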